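# Graph Propagation Beyond Degree Normalization: Dynamic Katz Centrality, Closed Walks and Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

*Approximate Graph Propagation* (AGP) evaluates weighted sums of powers of $D^{-a}AD^{-b}$. Zhao et al. support edge updates and query-time parameters when $a+b\ge1$. We remove this restriction for two kinds of relative-error queries. Our main result is a fully dynamic algorithm for *Katz centrality* with $n^{o(1)}$ amortized update time and $n^{2/5+o(1)}$ query time. The exponent $2/5$ is optimal on directed graphs under the OMv conjecture. On undirected graphs, improving it would speed up a basic triangle-listing problem. We also maintain a $(1\pm c)$-approximation of the number of *closed walks* of any even length $\ell$, and sample such walks. The update time is polylogarithmic for fixed $\ell$ and $n^{o(1)}$ for all $\ell\le n^{o(1)}$.

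## 1 Introduction

Wang et al. [2] expressed many proximity and centrality measures by the equation

$$\pi=\sum_{i\ge 0} w_i\,(D^{-a}AD^{-b})^i\,x, \tag{1}$$

where $A$ and $D$ are the adjacency and degree matrices of a graph with $n$ vertices and $m$ edges. The algorithm *AGP-Dynamic* of Zhao et al. [1] handles an edge update in $O(1)$ amortized time and accepts $a$, $b$ and $w$ at query time. It leaves two gaps.

**Limitation 1: the Constraint $a+b\ge1$.** Under this constraint, degrees tell an algorithm how to sample. The constraint excludes measures that count walks, including the Katz centrality [3]

$$\kappa(t)=\sum_{i\ge0}\beta^i(A^i\mathbf 1)(t).$$

For these measures, the importance of a neighbor depends on distant parts of the graph, and one update can change it by a polynomial factor.

**Limitation 2: the Threshold.** AGP approximates only entries above a threshold $\delta$. With $x=\mathbf 1/n$, a centrality may be of order $1/n$, and the resulting query bound is at least linear. A trace, such as the number of closed walks, may likewise consist entirely of small entries.

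We make the following contributions, summarized in Table 1.

- **Dynamic Katz Centrality.** After $n^{o(1)}$ amortized time per update, *AGP-Katz* approximates $\kappa(t)$ in $n^{2/5+o(1)}$ time. The query chooses $t$ and any $\beta\le(1-\alpha)/\|A\|_2$, for a constant $\alpha>0$. The algorithm extends to weighted directed graphs, other weight sequences and all $(a,b)\in[0,1]^2$ (Theorem 2 and Fact 1).
- **Matching Conditional Lower Bounds.** With subpolynomial updates, query time $n^{2/5-\varepsilon}$ refutes the OMv conjecture. On undirected graphs it gives a truly subquadratic algorithm for listing triangles in $\sqrt n$-degree graphs with few short cycles (Theorem 4).
- **Closed Walks.** We approximately count and sample closed walks of even length, and hence maintain even Schatten norms (Theorem 3).

**Table 1: Update and query times at constant relative error**

| Quantity | Method | Update | Query |
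|---|---|---|---|
| $\kappa(t)$ | Power method | $O(1)$ | $\tilde O(m)$ |
| | Sampling from $t$ alone (Section 4) | $\tilde O(1)$ | $\tilde O(n^{1/2})$ |
| | **AGP-Katz** | $n^{o(1)}$ | $n^{2/5+o(1)}$ |
| | **Conditional lower bound** | $n^{o(1)}$ | $n^{2/5-o(1)}$ |
| $\operatorname{tr}A^4$, exactly | [9] | $O(m^{2/3-\varepsilon})$ | $O(1)$ |
| $\operatorname{tr}A^\ell$, fixed even $\ell$ | **Theorem 3** | $\tilde O(1)$ | $\tilde O(1)$ |
| $\operatorname{tr}A^\ell$, even $\ell\le n^{o(1)}$ | **Theorem 3** | $n^{o(1)}$ | $n^{o(1)}$ |

## 2 Preliminaries

### 2.1 Problem Definition

Let $M$ be a nonnegative $n\times n$ matrix, initially zero. Its positive entries, called *arcs*, lie in $[n^{-O(1)},n^{O(1)}]$. An update inserts or deletes an arc. Every inserted arc is a new object that records its insertion and deletion times. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Deleting arcs never increases $\|M\|$.

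We use the real RAM and consider polynomially many operations. "With high probability" (w.h.p.) means with probability $1-n^{-h}$ for any desired constant $h$.

A length bound $1\le L\le n$ and an accuracy $c\in[1/n,1/2]$ are fixed in advance. A *walk* $\omega$ has between $0$ and $L$ arcs, and $M(\omega)$ is the product of their weights. Put

$$\mathcal T=\exp\!\big(O(\sqrt{\log n\cdot\log(L\log n)})\big)\,c^{-O(1)}.$$

For constant $L$, put $\mathcal T=(c^{-1}\log n)^{O(1)}$ instead. Thus $\mathcal T=n^{o(1)}$ whenever $L/c=n^{o(1)}$. The hidden constants may change between occurrences.

**Centrality Query.** The input is a vertex $t$, a scale $\lambda\ge\|M\|$ and weights $w_0,\dots,w_L\ge0$ with sum $1$. With $Y_i=\sum_{j\ge i}w_j$, define

$$\pi=\sum_i w_i(M/\lambda)^i\mathbf 1,\qquad Z=\sum_iY_i\big((M/\lambda)^i\mathbf 1\big)(t).$$

The answer must be within $cZ$ of $\pi(t)$. For nonincreasing weights, $Z\le(L+1)\pi(t)$, so this gives relative error after rescaling $c$.

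**Trace Query.** For symmetric $M$ and even $\ell\le L$, return $(1\pm c)\operatorname{tr}M^\ell$.

**Fact 1.** *Structures for these queries yield structures for $M=D^{-a}AD^{-b}$ on an undirected graph, with $(a,b)\in[0,1]^2$ given at query time. The overhead is $(c^{-1}L\log n)^{O(1)}$.*

*Proof.* Let $\eta=c/(100L)$. As in [1], keep a reference degree for each vertex, but refresh it when the degree has changed by a factor $1+\eta$. This changes $O(1/\eta)$ entries per update, amortized. Keep one matrix, built from reference degrees, for each point of a grid of spacing $\eta/\ln n$ in $[0,1]^2$.

At the nearest grid point, entries are correct within a factor $e^{\pm4\eta}$. After replacing $\lambda$ by $e^{4\eta}\lambda$, scaled walk weights are correct within $e^{\pm8\eta L}=1\pm c/10$. Run each structure with accuracy $c/2$. Traces depend only on $a+b$, so for them we may take $a=b$. ∎

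### 2.2 The State-Of-The-Art Algorithms

Existing methods for updating Katz centrality [4, 5] recount the walks affected by an update, which may involve the whole graph. Dynamic matrix inversion [6] takes superlinear time per operation. PageRank on undirected graphs admits polylogarithmic updates [7], and recent work treats other random-walk quantities on expanders [10]. These results use stochastic matrices.

Counting closed 4-walks exactly is equivalent to counting 4-cycles. This takes $O(m^{2/3-\varepsilon})$ time per update for a small $\varepsilon>0$ [9], and requires $m^{1/2-o(1)}$ under OMv [8]. Dynamic trace estimation [11] works through matrix–vector products. Adil and Saranurak [12] maintain the top eigenvalue of a positive semidefinite matrix under decreasing updates.

We borrow several ideas:

- Sampling from both ends comes from bidirectional PageRank estimation [14].
- Cutting walks at recently updated vertices comes from dynamic Schur complements [15].
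- The rebuilding schedules follow Bentley and Saxe [16].
- Holding insertions in a queue follows Sawlani and Wang [17].
- Our multiplicative adjustment of potentials resembles proportional allocation [18].

### 2.3 Walk Samplers

The following notion is Stahlke's efficient path sampling [13], an algorithmic form of the Schur test.

**Definition 1.** A *sampling pair* consists of nonnegative functions $P,Q$ on walks. For every vertex $u$, the values of $P$ on walks starting at $u$ sum to at most $1$. So do the values of $Q$ on walks ending at $u$.

A *forward draw* from $u$ returns a walk starting at $u$ according to $P$, and returns nothing with the remaining probability. A *backward draw* uses $Q$ and walks ending at $u$. The *cost* of the pair is the time for a draw or for evaluating $P$ and $Q$.

The pair is a *$C$-sampler* for an arc set $H$ if every walk in $H$ satisfies

$$M(\omega)\le C\sqrt{P(\omega)Q(\omega)}. \tag{2}$$

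Drawn walks that leave $H$ are ignored.

**Theorem 1.** *There is a structure with amortized update time $\mathcal T$ that is marked available or unavailable after each update. When available, it provides a $C$-sampler for the current arcs, with $C$ and the cost at most $\mathcal T$. It is available whenever $\|M\|\le1$. These statements hold w.h.p., even for adaptive updates.*

Section 5 proves the theorem. Its draws have arbitrarily small inverse-polynomial error in total variation, so we treat them as exact.

We run the structure on $M/\lambda_j$ for the $O(L\log n)$ scales $\lambda_j=(1+1/L)^j$ that span the possible nonzero norms. For $M\neq0$, the smallest available scale is at most $(1+1/L)\|M\|$. It therefore gives an $eC$-sampler for $M/\lambda$ for every $\lambda\ge\|M\|$.

## 3 Our AGP-Katz Algorithm

Replace $M$ by $M/\lambda$, so that $\|M\|\le1$ and we have a $C$-sampler. We also store each row in a search tree that supports entry lookup, row sums and sampling by weight. Dropping trailing zero weights, assume $w_L>0$. Define

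$$M_i=\frac{Y_{i+1}}{Y_i}M,\qquad h_i=\sum_{j\ge i}\frac{w_j}{Y_i}M^{j-i}\mathbf 1.$$

Then $h_0=\pi$, $h_L=\mathbf 1$, $\|h_i\|\le\sqrt n$, and

$$h_i=\frac{w_i}{Y_i}\mathbf 1+M_ih_{i+1}\qquad(i<L). \tag{3}$$

Propagation from $t$ has high variance because of the few vertices where $h_i$ is large. We find these vertices first and estimate the steps into them separately. Let

$$\Delta=n^{1/3},\qquad N=\big\lceil9000L^3c^{-2}\big(2\Delta+(Cn)^{2/5}\big)\big\rceil.$$

**Algorithm 1: AGP-Katz**

1. Compute sparse vectors $\hat h_i$ with $0\le\hat h_i\le h_i\le\hat h_i+2\Delta\mathbf 1$ (Lemma 1).
2. Set $r_0=e_t$. For $i=0,\dots,L-1$:
   - Draw $N$ independent vertices with probabilities proportional to $M_i^\top r_i$. To do so, choose $u$ proportionally to $r_i(u)$ times its row sum, and then sample from row $u$.
   - Form $r_{i+1}$ by placing mass $\|M_i^\top r_i\|_1/N$ on each draw. If this mass is zero, set $r_{i+1}=0$.
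   - Let $\hat F_i$ be the mean of $N$ fresh estimates of $F_i=r_i^\top M_i\hat h_{i+1}$ (Lemma 2).
3. Compute
$$\hat\pi=\sum_{i=0}^L\frac{w_i}{Y_i}\|r_i\|_1+\sum_{i=0}^{L-1}\big(\hat F_i-r_{i+1}^\top\hat h_{i+1}\big).$$
4. Repeat Steps 2–3 $O(\log n)$ times and return the median.

## 4 Theoretical Analysis

### 4.1 The Two Estimators

**Lemma 1.** *Step 1 can be performed in $n^{1/3}\mathcal T$ time, w.h.p.*

*Proof.* Choose a uniform vertex and make a backward draw $\omega$ from it. Credit $nM(\omega)/Q(\omega)$ to the pair (first vertex of $\omega$, length of $\omega$). The credit to $(u,j)$ has mean $(M^j\mathbf 1)(u)$. By (2), its second moment is at most

$$n\sum_{\omega\text{ from }u}\frac{M(\omega)^2}{Q(\omega)}\le nC^2\sum_{\omega\text{ from }u}P(\omega)\le nC^2.$$

The mean of $\lceil4C^2n^{1/3}\rceil$ trials is thus within $\Delta$ with probability at least $3/4$. Medians of $O(\log n)$ such means are within $\Delta$ for all $(u,j)$, w.h.p. Pairs that receive no credit are not stored.

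Each $h_i$ is a convex combination of the vectors $M^j\mathbf 1$. Form the same combination of the estimates, subtract $\Delta$ from each entry, and replace negative entries by zero. ∎

The next lemma is the source of the exponent $2/5$.

**Lemma 2.** *Let $r,h\ge0$ be sparse vectors and $F=r^\top Mh$. After near-linear preprocessing of their supports, we can draw in time $\mathcal T$ an unbiased estimate of $F$ with variance at most*

$$F^{6/5}\big(C\,\|r\|_1\,\|M^\top r\|_1\,\|h\|^2\big)^{2/5}.$$

*Proof.* If one of the three norms is zero, return $0$. Otherwise consider four sub-distributions on arcs $(u,v)$:

$$\mu_1=\frac{r_uM_{uv}}{\|M^\top r\|_1},\qquad \mu_2=\frac{r_u}{\|r\|_1}\cdot\frac{h_v^2}{\|h\|^2},\qquad \mu_3=\frac{r_u}{\|r\|_1}P(uv),\qquad \mu_4=\frac{h_v^2}{\|h\|^2}Q(uv).$$

Each can be sampled and evaluated. Outcomes that are not single current arcs are discarded.

Write $\phi=r_uM_{uv}h_v$ and $\Theta=C\|r\|_1\|M^\top r\|_1\|h\|^2$. By the AM–GM inequality and (2),

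$$\mu:=\frac{2\mu_1+\mu_2+\mu_3+\mu_4}{5}\ge(\mu_1^2\mu_2\mu_3\mu_4)^{1/5}\ge\frac{\phi^{4/5}}{\Theta^{2/5}}.$$

Draw an arc from $\mu$ and return $\phi/\mu$, or $0$ if the outcome is discarded. This estimate has mean $F$. Since $\phi\le F$, it lies in $[0,F^{1/5}\Theta^{2/5}]$, which gives the variance bound. ∎

### 4.2 Variance, Error Bound and Query Time

**Theorem 2.** *With amortized update time $\mathcal T$, centrality queries can be answered in $n^{2/5}\mathcal T$ time. The answers are correct w.h.p., even against an adaptive adversary.*

*Proof.* The time bounds follow from Theorem 1, Lemmas 1–2 and the choice of $N$. Condition on the success of Step 1.

By (3), for $i<L$ we have $\frac{w_i}{Y_i}\|r_i\|_1=r_i^\top h_i-r_i^\top M_ih_{i+1}$. Also $\frac{w_L}{Y_L}\|r_L\|_1=r_L^\top h_L$. Hence $\hat\pi-\pi(t)=\sum_{i<L}\xi_i$, where

$$\xi_i=(r_{i+1}-M_i^\top r_i)^\top(h_{i+1}-\hat h_{i+1})+(\hat F_i-F_i).$$

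Given the history before iteration $i$, the two summands are independent and have mean zero.

Let $\bar Z=30LZ$. Call iteration $i$ *good* if each of

$$\|r_i\|_1,\qquad \|M_i^\top r_i\|_1,\qquad r_i^\top M_ih_{i+1}$$

is at most $\bar Z$. This event is determined by $r_i$. Since $\mathrm E[r_i]=Y_i(M^\top)^ie_t$, each of the three quantities has mean at most $Z$. By Markov's inequality, all iterations are good with probability at least $0.9$.

Consider a good iteration. Entrywise, $(h_{i+1}-\hat h_{i+1})^2\le2\Delta h_{i+1}$. The first summand of $\xi_i$ therefore has conditional variance at most

$$\frac{\|M_i^\top r_i\|_1}{N}\cdot2\Delta\; r_i^\top M_ih_{i+1}\le\frac{2\Delta\bar Z^2}{N}.$$

Our sampler also serves $M_i\le M$. We have $F_i\le\bar Z$ and $\|\hat h_{i+1}\|^2\le n$. By Lemma 2, the second summand has conditional variance at most $(Cn)^{2/5}\bar Z^2/N$.

The terms $\xi_i\mathbf 1[i\text{ good}]$ are martingale differences. Their sum has variance at most

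$$L\bar Z^2\big(2\Delta+(Cn)^{2/5}\big)/N\le c^2Z^2/10.$$

By Chebyshev's inequality, $|\hat\pi-\pi(t)|\le cZ$ with probability at least $0.8$. Step 4 amplifies this. Each query uses fresh draws, so adaptivity does not affect the argument. ∎

**Corollary 1.** *Fix $\alpha,c\ge n^{-o(1)}$. With $n^{o(1)}$ amortized update time, we can return $(1\pm c)\kappa(t)$ in $n^{2/5+o(1)}$ time, for any $t$ and $0<\beta\le(1-\alpha)/\|A\|$ given in the query.*

*Proof.* Take $\lambda=1/\beta$ and $L=\lceil\alpha^{-1}\ln(2n/(\alpha c))\rceil$. The terms beyond $L$ sum to at most $\sqrt n(1-\alpha)^L/\alpha\le c/2$, while $\kappa(t)\ge1$. Apply Theorem 2 with uniform weights and accuracy $c/(2L+2)$, and multiply by $L+1$. ∎

Taking $\hat h_i=0$ and $\Delta=\sqrt n$ needs no sampler and gives the $\tilde O(\sqrt n)$ baseline in Table 1.

## 5 Walk Samplers on Dynamic Graphs

We now prove Theorem 1. Potentials take over the role that reference degrees play in [1].

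### 5.1 Walks of Constant Length

By the logarithmic method [16], keep the arcs in $g=O(\log n)$ groups. Each group undergoes only deletions, and each arc takes part in $O(\log n)$ rebuilds.

Within a group, an arc $(u,v)$ joins the *ports* $u^+$ and $v^-$. Every port $p$ has a potential $f_p$, initially the least power of two exceeding $2\sqrt n$. Its *load* is $\sum M_{uv}f_{u^+}f_{v^-}/f_p^2$, summed over its arcs. Whenever a port has $f_p>1$ and load below $2$, halve $f_p$ and update the search trees of its neighbors.

Each port is halved $O(\log n)$ times, so the amortized time is polylogarithmic. Once halved, a port always has load at most $4$. We declare the structure available if every port in every group has been halved.

Suppose $\|M\|\le1$. Ports with $f_p>1$ have load at least $2$, so in each group

$$2(\|f\|^2-2n)\le2\sum_{(u,v)}M_{uv}f_{u^+}f_{v^-}\le\|f\|^2.$$

Thus $\|f\|\le2\sqrt n$, and the structure is available.

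A forward draw chooses a uniform length. At each step it chooses a uniform group, and then an arc $(u,v)$ of that group with probability $M_{uv}f_{v^-}/(4f_{u^+})$. Backward draws are symmetric. Then (2) holds with $C=(L+1)(4g)^L$. This proves Theorem 1 for constant $L$.

### 5.2 Extending a Sampler

Katz centrality needs $L=\Omega(\log n)$, so we can afford to lose only a factor $1+O(1/L)$ per step. We achieve this by reweighting whole pieces of walks. The key point of the next lemma is that $C_*$ does not depend on $C$.

**Lemma 3.** *There is a $C_*=O(L^6\log n)$ with the following property. Suppose we are given:*

- *an arc set $H$, with a membership test and a $C$-sampler of cost $\tau$;*
- *a list $B$ of further arcs, whose set of endpoints is $T$;*
- *an integer $s\ge0$.*

*For some $\Lambda=(CL\log n)^{O(1)}$, a procedure running in time $(|B|+s+1)\Lambda\tau$ either fails, or returns a set $X$ of at most $s\Lambda$ arcs and a sampling pair of cost $\Lambda\tau$. W.h.p.:*

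1. *If it succeeds, the pair satisfies (2) with constant $C_*$ on every walk in $(H\cup B)\setminus X$ that meets $T$.*
2. *It succeeds if some set $X^*$ of at most $s$ arcs leaves $(H\cup B)\setminus X^*$ with norm at most $1$.*

*Proof.* Set

$$\eta=\frac1{4L},\qquad \zeta=\frac{\eta}{L+1},\qquad R=\frac{C^2}{\eta},\qquad J=1+\Big\lceil\log_{1+\eta}\frac{8nR}{\eta}\Big\rceil.$$

**Links.** Each $u\in T$ has *terminal ports* $u^+,u^-$. Every vertex $u$ has *outer ports* $u^{\rm src},u^{\rm snk}$. A *link* is a walk from $u$ to $v$ of one of four kinds.

| Kind | Walk | Ports | Weight $\mathrm{wt}(\xi)$ |
|---|---|---|---|
| new | one arc of $B$ | $u^+\to v^-$ | $M(\xi)$ |
| inner | in $H$, of positive length, in $T$ exactly at both ends | $u^+\to v^-$ | $M(\xi)$ |
| entry | in $H$, in $T$ exactly at its last position | $u^{\rm src}\to v^-$ | $\zeta M(\xi)$ |
| exit | in $H$, in $T$ exactly at its first position | $u^+\to v^{\rm snk}$ | $\zeta M(\xi)$ |

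Links of the last three kinds are *old*. Entry and exit links may have length zero. A link is *live* if it avoids $X$, which starts empty.

Every port has a potential $f_p$, initially $1$. The *flow* of an old link $\xi:p\to p'$ is

$$\phi(\xi)=\min\big\{\mathrm{wt}(\xi)\sqrt{f_pf_{p'}},\;Rf_pP(\xi),\;Rf_{p'}Q(\xi)\big\}.$$

For a new link, the flow is the first term alone. Flows are nondecreasing and homogeneous of degree one in the potentials. The *load* of $p$ is the total flow of its live links divided by $f_p$.

**The Procedure.** Perform $J$ rounds of the following two steps.

1. *Evict.* Skip this step if $s=0$. Otherwise let $\theta=\eta/(2Js)$. Add to $X$ the $s+\lceil1/\theta\rceil$ live new links of largest flow, or all of them if there are fewer. Then repeat the following $\Theta(R\theta^{-1}\log n)$ times. Choose a terminal port proportionally to $f$. Draw forward from $u$ if the port is $u^+$, and backward if it is $u^-$. Add the $H$-arcs of the drawn walk to $X$.
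2. *Raise.* Estimate every load within $\pm\eta$. Simultaneously multiply $f_p$ by $1+\eta$ at all ports whose estimate exceeds $1+7\eta$.

The procedure fails if the final terminal potentials sum to more than $8n/\eta$.

New links are summed exactly. The old links at a port contribute the mean of a variable in $[0,R]$, namely $\phi(\xi)/(f_pP(\xi))$ for a forward draw, or its backward analogue. The variable is zero if the draw is not a live old link at that port. By Hoeffding's inequality, $O(R^2\eta^{-2}\log n)$ draws suffice.

We cannot visit all outer ports. However, they are linked only to terminal ports. The history of an outer port thus depends only on its own draws, the terminal potentials in each round, and the round in which each arc was evicted. We store the last two, and compute and remember an outer port's history on demand. This has the same distribution as running all ports at once, so we regard these random choices as made during the procedure. The bounds on time and on $|X|$ follow.

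**Proof of (2).** We first show that the matrix of total link weights between ports, restricted to links avoiding $X^*$, has norm at most $1+2\eta$.

Let $M'$ be the matrix of $(H\cup B)\setminus X^*$. The entry and exit blocks are entrywise dominated by submatrices of $\zeta\sum_{j\le L}M'^j$. Each therefore has norm at most $\eta$.

For the terminal block, take $x\ge0$ supported on $T$. Put $z_0=0$, and split $M'(x+z_j)=y_{j+1}+z_{j+1}$ into its parts on and off $T$. The $z_j$ are entrywise nondecreasing, and

$$\|y_{j+1}\|^2+\|z_{j+1}\|^2\le\|x\|^2+\|z_j\|^2.$$

Hence $\|y_L\|\le\|x\|$. Since $y_L$ is the terminal block applied to $x$, that block has norm at most $1$.

Let $S$ be the final sum of all potentials. If $s>0$, we claim that after each eviction step, the live links through any one arc carry flow at most $\theta S$.

- The arcs of $B\setminus X^*$ carry total flow at most $S/2$. So at most $s+1/\theta$ new links have flow above $\theta S$, and all of them are evicted.
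- Every old link has a terminal port. The flow through an arc of $H$ is therefore at most $RS$ times the probability that one eviction draw contains it. If that probability exceeds $\theta/R$, the arc is evicted w.h.p.

Now take a port $p$ that is raised at least once. In the round of its last raise, its links carry flow at least $\frac{1+6\eta}{1+\eta}f_p\ge(1+4\eta)f_p$, where $f_p$ is its final potential. Sum this over all such ports.

A link avoiding $X^*$ is counted at most twice, each time with flow at most $\mathrm{wt}(\xi)\sqrt{f_pf_{p'}}$. By the norm bound, these links contribute at most $(1+2\eta)S$. Links meeting $X^*$ contribute at most $2Js\theta S=\eta S$, and there are none if $s=0$. At most $4n$ ports are never raised. Thus

$$(1+4\eta)(S-4n)\le(1+3\eta)S.$$

This gives $S\le8n/\eta$, so the procedure succeeds.

**Proof of (1).** Suppose the procedure succeeds. A port that is raised does not gain load in that round. A port that is not raised ends the round with load at most $(1+\eta)(1+8\eta)$. This therefore bounds the final load of every port that is left unraised in some round.

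A port raised in every round has potential above $8nR/\eta$, so it is an outer port. By the caps in the definition of $\phi$, its total flow is at most $R\cdot8n/\eta$. Its load is thus at most $1$.

Let $\sigma=1+12\eta$. For a live link $\xi:p\to p'$, define

$$g^+(\xi)=\frac{\phi(\xi)/f_p+\eta P(\xi)}{\sigma},\qquad g^-(\xi)=\frac{\phi(\xi)/f_{p'}+\eta Q(\xi)}{\sigma},$$

omitting the $\eta$-terms for new links. By the load bound, $g^+$ sums to at most $1$ over the links leaving a port. The same holds for $g^-$ over the links entering a port.

Moreover, $\sigma^2g^+(\xi)g^-(\xi)\ge\mathrm{wt}(\xi)^2$. This is immediate if $\phi(\xi)$ equals its first term. Otherwise the left side is at least $R\eta P(\xi)Q(\xi)=C^2P(\xi)Q(\xi)\ge M(\xi)^2$.

A walk $\omega$ in $(H\cup B)\setminus X$ that meets $T$ splits uniquely into an entry link, $j\le L$ new or inner links, and an exit link. Let $g^\pm(\omega)$ be the products over these links. Then

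$$M(\omega)\le\zeta^{-2}\sigma^{L+2}\sqrt{g^+(\omega)g^-(\omega)}=O(L^4)\sqrt{g^+(\omega)g^-(\omega)}.$$

We return the pair $g^\pm/((L+1)N_{\max})$, where $N_{\max}=\Theta(L\log n)$. It satisfies (2) with $C_*=O(L^6\log n)$.

**Performing Draws.** We describe forward draws; backward draws are symmetric. Choose $j\in\{0,\dots,L\}$ uniformly. Run a branching process for $j+2$ generations, appending one link of the required kind per generation.

A particle makes $R'=\lceil R+1\rceil$ forward draws from the old sampler. It keeps an eligible link $\xi$ with probability $g^+(\xi)/(R'P(\xi))\le1$. When new links are eligible, it also draws at most one from a stored table, with probabilities $g^+$. Each walk $\omega$ with $j$ middle links has expected multiplicity $g^+(\omega)$ in the last generation.

Abort if some generation exceeds $N_{\max}$ particles. Otherwise return at most one final particle, each with probability $1/N_{\max}$, and discard it if its length exceeds $L$.

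A particle's number of children is a sum of independent Bernoulli variables with mean at most $1$. Since $e^{1/(i+1)}-1\le1/i$, the generation sizes $N_i$ satisfy

$$\mathrm E\,e^{N_i/(i+1)}\le\mathrm E\,e^{N_{i-1}/i}\le\dots\le e.$$

Aborting thus has arbitrarily small inverse-polynomial probability. By Cauchy–Schwarz, the expected number of final particles lost to aborts is inverse-polynomially small as well, and it bounds the total variation error. Draws and evaluations take $\Lambda\tau$ time. ∎

### 5.3 Performing Updates

Let $k=\lceil\sqrt{\log n/\log(L\log n)}\,\rceil$, $\gamma=\lceil n^{2/k}\rceil$ and $s_i=\gamma^{k-i}$. Level $i$ stores the time of its last rebuild, a set $X_i$ and a sampling pair. Let $E_i$ be the arc set at that time. Level $0$ has $E_0=X_0=\emptyset$, and its pair returns the walk of length zero. Initially all levels are of this form.

Whenever the number of updates is a multiple of $s_i$, rebuild level $i\in\{1,\dots,k\}$, in increasing order of $i$. Skip the rebuild if the latest rebuild of a smaller level failed. With $E$ the current arc set, apply Lemma 3 to

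$$H=E\cap(E_{i-1}\setminus X_{i-1}),\qquad B=E\setminus H,\qquad s=s_i-1.$$

The input sampler is the uniform mixture of the pairs of levels $0,\dots,i-1$. The structure is available if all levels have succeeded.

*Proof of Theorem 1.* By induction, every walk in $E_i\setminus X_i$ satisfies (2) with constant $C_*$ for the pair of some level at most $i$. Indeed, such a walk either meets $T$ or lies in $H$. The mixtures are therefore $(k+1)C_*$-samplers, and $\Lambda=(L\log n)^{O(1)}$ at every level. Level $k$ is rebuilt after each update with $s=0$. Hence $X_k=\emptyset$, and the last mixture covers $E$.

Suppose $\|M\|\le1$ now. At most $s_i-1$ arcs of $E_i$ have been deleted since level $i$ was last due. Taking them as $X^*$ shows, by induction on $i$, that this rebuild took place and succeeded. The existence of $X^*$ is a property of $E_i$ alone, so adaptive updates cause no difficulty.

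The samplers have cost $\Lambda^{O(k)}$. For $i>1$, the list $B$ contains only arcs of $X_{i-1}$ and arcs inserted in the last $s_{i-1}$ updates. For $i=1$, we have $|B|\le n^2\le s_0$. In both cases $|B|\le(\Lambda+1)\gamma s_i$. The amortized update time is $k\gamma\Lambda^{O(k)}\le\mathcal T$.

All levels together make polynomially many draws, including the deferred ones. A union bound covers all errors. ∎

## 6 Counting and Sampling Closed Walks

A closed walk has a distinguished start, so those of length $\ell$ have total weight $\operatorname{tr}M^\ell$.

**Theorem 3.** *Against an oblivious adversary, trace queries can be supported w.h.p. with amortized update time and query time $\mathcal T$. If $M\ne0$, a query can also return a closed walk of length $\ell$ with probability proportional to its weight, up to inverse-polynomial total variation error.*

*Proof.* For each scale $\lambda=\lambda_j$, keep a set of *accepted* arcs and a queue of the others. Run Theorem 1 on the accepted part of $\bar M=M/\lambda$. Inserted arcs join the queue, and deleted arcs are removed from wherever they are.

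After each update, try to accept queued arcs one at a time. If an arc has $\bar M$-weight above $1$ or leaves the sampler unavailable, put it back and stop. This causes $O(1)$ sampler updates per update, amortized. The queue is emptied whenever $\|M\|\le\lambda$.

Let $K=\Theta(c^{-2}\log n)$. For each even $\ell$ with $2\le\ell\le L$, we store a Poisson process of intensity $K\bar M(\omega)$ on the accepted closed walks of length $\ell$. When an arc is deleted, we drop the stored walks through it and charge this to their creation.

When $e=(u,v)$ is accepted, the new closed walks are those containing $e$. Each is determined by the position $i$ of the first occurrence of $e$ and the walk $\omega'$ from $v$ to $u$ left by removing that occurrence.

For each $i$, make $\mathrm{Poisson}(KC)$ draws. Each goes forward from $v$ or backward from $u$ with equal probability. By (2), a draw returns $\omega'$ with probability

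$$\mu(\omega')=\tfrac12\big(P(\omega')+Q(\omega')\big)\ge\bar M(\omega')/C.$$

If $(i,\omega')$ describes a new closed walk $\omega$ of length $\ell$, store it with probability $\bar M(\omega)/(C\mu(\omega'))\le1$. This gives the required intensity. These draws do not affect which arcs are accepted.

To answer a query for $M\ne0$, use the smallest scale whose queue is empty. It satisfies $\lambda\le(1+1/L)\|M\|$. Since $M$ is symmetric and $\ell$ is even,

$$\operatorname{tr}\bar M^\ell\ge\|\bar M\|^\ell\ge(1+1/L)^{-L}>1/3.$$

The number of stored walks is Poisson with mean $K\operatorname{tr}\bar M^\ell\ge K/3$. Multiplying it by $\lambda^\ell/K$ gives a $(1\pm c)$-approximation w.h.p. A uniformly chosen stored walk has the stated distribution. ∎

The parity condition cannot be dropped, because $\ell=3$ would detect triangles, which is OMv-hard [19]. On undirected graphs the theorem also helps a query choose $\beta$, since $\|A\|\le(\operatorname{tr}A^\ell)^{1/\ell}\le n^{1/\ell}\|A\|$.

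## 7 Lower Bounds

In the OuMv problem, a Boolean $N\times N$ matrix $S$ is followed by $N$ pairs of vectors $(u,v)$. Each Boolean product $u^\top Sv$ must be reported before the next pair arrives. The OMv conjecture implies that no algorithm with error probability $1/3$ solves this in total time $N^{3-\Omega(1)}$ [19].

**Theorem 4.** *Fix $0<\varepsilon<1/11$. Suppose a structure has amortized update time $O(n^{\varepsilon/11})$ and query time $O(n^{2/5-\varepsilon})$. Suppose it returns a $2$-approximation of $\kappa(t)$ with probability $2/3$ on simple unweighted graphs with $O(n)$ edges. Here $t$ and $\beta$ are fixed, and $\beta\|A\|\le1/2$ always holds.*

1. *If it handles directed graphs, the OMv conjecture is false.*
2. *If it handles undirected graphs, then all triangles can be listed in expected time $\nu^{2-\Omega(\varepsilon)}$ in any $\nu$-vertex graph with degrees at most $\sqrt\nu$, $O(\nu^{3/2})$ triangles and $O(\nu^2)$ four-cycles.*

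Brute force solves the problem in part 2 in $\tilde O(\nu^2)$ time, and we know of no polynomial improvement. The 3SUM problem reduces to it [20, 21]. Part 2 is an unconditional reduction and assumes nothing about 3SUM.

*Proof.* We omit rounding. For a large $K$, put

$$\rho=K^\varepsilon,\qquad d_1=K/\rho^2,\qquad d_2=K\rho^2,\qquad\beta=1/(10K).$$

**The Gadget.** The graph contains a vertex $t$ and $K\rho$ complete $K^2$-ary trees of depth two. It also contains a bipartite graph of size $O(K^5)$, with sides $I,J$ and biadjacency matrix $S$. The degrees in $S$ are at most $d_1$ on $I$ and at most $d_2$ on $J$. Thus $n=\Theta(K^5\rho)$.

A *test* is a pair $U\subseteq I$, $W\subseteq J$ with $|U|\le d_2$ and $|W|\le d_1$. Checking for a $U$–$W$ edge by brute force takes $\tilde O(K^2)$ time. Instead, do the following.

- Join every vertex of $W$ to every root.
- Split $U$ into $\rho^2$ parts $U'$ of size at most $K$. For each part in turn, make $U'$ the neighborhood of $t$ and query $\kappa(t)$.
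- Undo these changes.

This takes $O(K^2/\rho)$ updates and $\rho^2$ queries. By assumption, an update costs $O(\sqrt\rho)$ and a query costs $O(K^2/\rho^3)$. A test therefore takes $\tilde O(K^2/\sqrt\rho)$ time, including $O(\log n)$ independent copies to amplify correctness.

The edges form five bipartite layers. A layer with degree bounds $x,y$ has norm at most $\sqrt{xy}$, which is at most $K$ for each layer. Hence $\beta\|A\|\le1/2$.

If a $U'$–$W$ edge exists, the walks of length five from $t$ to the leaves give

$$\kappa(t)\ge\beta^5\cdot K\rho\cdot K^4=10^{-5}\rho.$$

Call a test *positive* if some answer is at least $10^{-5}\rho/2$. Every test with a $U$–$W$ edge is positive.

**Proof of (1).** Direct the edges from $t$ through $I$, $J$ and the roots to the leaves. Without a $U$–$W$ edge, $\kappa(t)\le1+\beta K+\beta^2Kd_1\le2$. Tests are therefore exact.

Split an OuMv matrix of order $N=K^4$ into $N^2/K^2$ blocks of size $d_2\times d_1$, and build one gadget per block. This takes $\tilde O(N^2K^3\rho^{3/2})=N^{3-\Omega(1)}$ time. Each vector pair needs one test per block. All tests together take $\tilde O(N^3/\sqrt\rho)$ time, which contradicts the conjecture.

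**Proof of (2).** Walks can now zigzag between $I$ and $J$, so we must bound the number of positive tests.

Let $A_0$ be the adjacency matrix on $I\cup J$. Put $G=\sum_{i\ge0}\beta^iA_0^i$ and $\Psi=\mathbf 1_U^\top G\mathbf 1_W$. Since $\|\kappa\|\le2\sqrt n$, the centralities of the roots have sum $\Sigma=O(K^3\rho)$. The equation $\kappa=\mathbf 1+\beta A\kappa$ gives

$$\kappa(t)=1+\beta\,\mathbf 1_{U'}^\top G\big(\mathbf 1+\beta\kappa(t)\mathbf 1_{U'}+\beta\Sigma\,\mathbf 1_W\big).$$

At most $K^i$ walks of length $i$ in $A_0$ start at a given vertex of $I$. Hence $\mathbf 1_{U'}^\top G\mathbf 1_{U'}\le\mathbf 1_{U'}^\top G\mathbf 1\le2K$. It follows that $\kappa(t)=O(1+K\rho\Psi)$. A positive test therefore has $\Psi=\Omega(1/K)$.

Let $\Gamma$ be the adjacency matrix of the input graph, and choose $K$ so that $\sqrt\nu=K^2\rho^6$. Color the vertices twice, independently and uniformly, with $2\sqrt\nu/d_2$ and $2\sqrt\nu/d_1$ colors. W.h.p., every class has at most twice its expected size. W.h.p., every vertex also has at most $d_2$ neighbors in each class of the first coloring, and at most $d_1$ in each class of the second. Resample until all this holds. The conditioning at most doubles the expectations below.

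For each of the $4\nu/K^2$ pairs of classes, load copies of the two classes as $I$ and $J$, with $S=\Gamma[I,J]$. For every input vertex $z$, test $U=N(z)\cap I$ against $W=N(z)\cap J$. After a positive test, list the $U$–$W$ edges by brute force. This finds every triangle.

Fix a pair of colors, and let $\Psi_z$ be the value of $\Psi$ in the test for $z$. Since $\beta\|S\|\le1/10$,

$$\sum_z\Psi_z=\big\langle\Gamma^2[I,J],\,G[I,J]\big\rangle\le\beta\big\langle\Gamma^2[I,J],S\big\rangle+2\beta^3\,\big\|\Gamma^2[I,J]\big\|_F\,\big\|SS^\top S\big\|_F. \tag{4}$$

The assumptions give $\operatorname{tr}\Gamma^3=O(\nu^{3/2})$, $\operatorname{tr}\Gamma^4=O(\nu^2)$ and $\operatorname{tr}\Gamma^6\le\nu\operatorname{tr}\Gamma^4=O(\nu^3)$. An ordered pair of vertices lies in $I\times J$ with probability $K^2/(4\nu)$. Therefore

$$\mathrm E\big\langle\Gamma^2[I,J],S\big\rangle=O(\sqrt\nu K^2),\qquad\mathrm E\big\|\Gamma^2[I,J]\big\|_F^2=O(\nu K^2).$$

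In expectation, the bipartite graph has $O(K^6)$ six-cycles, $O(K^4)$ four-cycles and $O(\sqrt\nu K^2)$ edges. A closed walk of length four or six in it that repeats a vertex must backtrack. A backtrack can be inserted into a shorter closed walk in $O(d_2)$ ways. Since $\|SS^\top S\|_F^2$ counts closed six-walks starting in $I$,

$$\mathrm E\|SS^\top S\|_F^2=O\big(K^6+d_2K^4+d_2^2\sqrt\nu K^2\big)=O(K^6\rho^{10}).$$

By (4) and Cauchy–Schwarz,

$$\mathrm E\sum_z\Psi_z=O(\sqrt\nu K\rho^5)=O\big(\nu/(K\rho)\big).$$

So each pair of colors has $O(\nu/\rho)$ positive tests in expectation. In total, tests take $\tilde O(\nu^2/\sqrt\rho)$ time and brute force takes $\tilde O(\nu^2/\rho)$ expected time. Building the trees once and loading all class pairs takes $O(n+\nu^{3/2})$ updates, which is negligible. ∎

## 8 Conclusion

We extended dynamic graph propagation to measures that count walks. With subpolynomial updates, even closed walks can be approximately counted in subpolynomial time. Katz centrality takes $n^{2/5+o(1)}$ time, and this exponent is conditionally tight.

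Three questions remain open:

- Can the undirected lower bound be based on OMv?
- What is the best query time when polynomial update time is allowed?
- On directed graphs, can the condition on $\beta\|A\|$ be weakened to a condition on the spectral radius? On undirected graphs the two coincide.
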